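# On the rounding of Prony's nodes to a grid for exponential sums with closely spaced exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katz, Diab and Batenkov showed that the errors of Prony's method (PM) within a cluster of nodes are correlated, and that moving the computed nodes can destroy the resulting cancellations. We ask whether the nodes can be rounded to a grid without this loss. For a generic cluster of $\ell$ nodes with spacing $\delta$ and a grid of step $h$, we determine the residual of the best rounding up to constant factors. On fine grids it is $h\delta^{3(\ell-1)/2}$ for real amplitudes and about $h\delta^{5\ell/4-3/2}$ for complex ones, whereas rounding node by node gives $h\delta^{\ell-1}$. The same quantity is the sharp noise threshold for exact recovery of nodes that lie on the grid, for which the min-max bounds guarantee only $h\delta^{2\ell-2}$. For residuals below $\delta^{3\ell-2}$, PM followed by one lattice reduction rounds optimally up to a constant. For $\ell=2$ this exponent is sharp: with any smaller one, rounding two nodes to within a constant factor of the optimum is NP-hard.

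**Keywords:** Prony's method; super-resolution; basis mismatch; Diophantine approximation; lattice reduction.

## 1. Introduction

Suppose that the $2n$ numbers
$$m_k=\sum_{j=1}^n\alpha_jx_j^k,\qquad x_j=e^{\imath t_j},\qquad k=0,\dots,2n-1,\tag{1}$$
are known up to an error $\epsilon$. Prony's method (PM) estimates the nodes as the roots of a polynomial and then finds the amplitudes from a Vandermonde system.

Katz, Diab and Batenkov [15] proved that in a cluster of $\ell$ nodes with spacing $\delta$ the node errors are $O(\delta^{2-2\ell}\epsilon)$, which is min-max optimal. They also found that these large errors cancel in the second step, so that the other clusters are unaffected. The cancellation is fragile. In their experiments, projecting the nodes to the unit circle is enough to destroy it.

Yet the nodes often have to be moved to a grid $h\mathbb Z$. They may be stored with a limited number of digits, or replaced by atoms of a discrete dictionary [7]. In sparse interpolation the true nodes lie on a grid, and are recovered by rounding [11]. This raises the following question.

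> *How coarse can a grid be if Prony's nodes are to be rounded to it without losing the cancellations, and how can such a rounding be found?*

### 1.1. Main contributions

We measure a rounding by the change that it causes in the samples (1), once the amplitudes have been refitted. Theorem 2 shows that, for a generic cluster, the smallest possible change is of order
$$\mathcal E_\ell(h,\delta)=\delta^{\ell}\max_{1\le k\le\ell}\ \delta^{e_k}\Big(\frac h\delta\Big)^{\ell/k},\qquad e_k=\frac1k\sum_{i=0}^{k-1}\Big\lfloor\frac ir\Big\rfloor.\tag{2}$$
Here $r=1$ for real amplitudes and $r=2$ for complex ones. For $h\le\delta^{(\ell+1)/2}$ the last term is the largest, and
$$\mathcal E_\ell=\begin{cases}h\,\delta^{3(\ell-1)/2},&r=1,\\ h\,\delta^{5\ell/4-3/2},&r=2,\ \ell\text{ even},\\ h\,\delta^{5\ell/4-3/2+1/(4\ell)},&r=2,\ \ell\text{ odd}.\end{cases}$$
Any rule that looks only at the nodes, such as taking the nearest grid point, costs at least $h\delta^{\ell-1}$ (Proposition 1). The gain comes from moving the nodes by many grid steps, in such a way that their errors cancel.

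Theorem 3 concerns signals whose nodes lie on the grid. For generic amplitudes, the support is determined by the data precisely up to the noise level $\mathcal E_\ell$, where $\ell$ is the size of the largest cluster. Rounding the output of PM is guaranteed to succeed only for $\epsilon\lessapprox h\delta^{2\ell-2}$.

Theorem 4 attains both rates on fine grids, in time polynomial in $\log(1/h)$. It requires $\epsilon\lessapprox\delta^{3\ell-2}$, which is stricter than the threshold $\delta^{2\ell-1}$ of PM. Theorem 5 shows that for $\ell=2$ this exponent cannot be lowered unless P = NP.

**Remark 1.** The number of nodes is fixed throughout, as in [15]. For complex amplitudes, Theorems 2 and 3 are sharp for all $h\le\delta$. For real amplitudes and $h>\delta^{1+1/\ell}$, our upper and lower bounds differ by a logarithmic factor (Remark 3). We do not know whether the exponent $3\ell-2$ is sharp for $\ell\ge3$.

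### 1.2. Between on-grid and off-grid super-resolution

The on-grid theory [9, 8, 3] treats the worst case, in which a cluster occupies adjacent grid points. The off-grid theory [5] corresponds to $h=0$, and its node error rate is attained by PM [15] and by ESPRIT [13]. Fine grids have been studied through first-order mismatch bounds [7] and through the support of $\ell^1$ solutions [10]. We know of no earlier sharp result on generic clusters for intermediate values of $h/\delta$.

Generic phases already help off the grid. This is shown for two nodes in [12], and for every $\ell$, under Gaussian noise, by Wen, Lu, Jiang and Chui [20]. The typical amplification of the node error is then $\delta^{2-\lceil3\ell/2\rceil}$. Rounding an estimate of that accuracy finds the support for $\epsilon\lessapprox h\delta^{\lceil3\ell/2\rceil-2}$. The threshold (2) is larger by a power of $1/\delta$ for every $\ell\ge3$.

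The closest geometric work is that of Akinshin, Goldman and Yomdin [1]. They describe the error set of a real cluster as a curved box around the Prony varieties, and propose moving along these varieties to exploit prior information. Our problem is to decide when such a box contains a lattice point.

Several of our tools are borrowed. Lemma 1 is a quantitative form of the elimination of amplitudes in [4], proved with annihilating polynomials as in [17]. For even $\ell$, the determinant of our matrix $A$ appears in [20], up to normalization. First and second moment arguments are standard in metric Diophantine approximation [19]. Lattice reduction has been used to round polynomial coefficients [6] and to recover integer amplitudes [16]. Lemma 5 adapts a construction of Manders and Adleman [18].

### 1.3. Organization of the paper

Section 2 sets up the problem and examines simple rounding. Section 3 states the two threshold theorems, which are proved in Sections 4–6. Section 7 contains the algorithm and the hardness result. The longer technical proofs are in the appendices.

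### 1.4. Notation

For vectors, $|\cdot|$ is the maximum norm and $v_{<k}=(v_0,\dots,v_{k-1})$. We write $V(y)=[y_j^k]_{k,j}$ for the square Vandermonde matrix with $k=0,1,\dots$, and $\operatorname{Leb}$ for Lebesgue measure. The constants in $\lessapprox$, $\gtrapprox$ and $\asymp$ never depend on $\delta$, $h$ or $\epsilon$.

## 2. Prony's method and rounding

### 2.1. Clustered signals on a grid

A *signal* $\mu$ is a complex measure on $\mathbb R/2\pi\mathbb Z$ with finitely many nodes $t_j$ and amplitudes $\alpha_j$. Its samples (1) form the vector $m(\mu)\in\mathbb C^{2n}$, and $\|\mu\|:=|m(\mu)|$. The grid is $h\mathbb Z$, where $h=2\pi/M$ and $M\in\mathbb N$. A *grid signal* has at most $n$ nodes, all on the grid.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $r=\dim_{\mathbb R}\mathbb F$. Fix $\tau>0$, $0<T\le1$ and $0<\mathfrak m<\mathfrak M$. Put
$$U_\ell=\{\xi\in[-\tau,\tau]^\ell:\ \xi_{j+1}-\xi_j\ge1\},\qquad\mathcal A_\ell=\{\alpha\in\mathbb F^\ell:\ \mathfrak m\le|\alpha_j|\le\mathfrak M\}.$$

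**Definition 1** (Clustered signal). A signal with $n$ nodes is *clustered* if it splits into clusters of sizes $\ell_s$, with centres $c_s$ at mutual distance at least $T$. Cluster $s$ has nodes $c_s+\delta\xi_j$, where its *shape* $\xi$ lies in $U_{\ell_s}$, and its amplitude vector lies in $\mathcal A_{\ell_s}$. We put $\ell_*=\max_s\ell_s$ and $I_s=\{t:|t-c_s|<T/2\}$.

We always assume that $h\le\delta\le\delta_0$, where $\delta_0$ is a small constant.

**Definition 2** (Rounding error and gap). Let $\mu$ be clustered.

1. $\operatorname{err}_s(\mu,h)$ is the infimum of $\|\mu-\nu\|$ over signals $\nu$ with at most $n$ nodes, whose nodes in $I_s$ lie on the grid and number at most $\ell_s$.
2. If $\mu$ is a grid signal, $\operatorname{gap}(\mu,h)$ is the infimum of $\|\mu-\nu\|$ over grid signals $\nu$ with a different support.

The competitors $\nu$ have arbitrary complex amplitudes and need not be clustered.

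If the noise level $\epsilon$ is below $\frac12\operatorname{gap}(\mu,h)$, every grid signal that fits the data within $\epsilon$ has the correct support. Above that level, some admissible data are compatible with two supports.

### 2.2. Prony's method

Given $\tilde m\in\mathbb C^{2n}$, PM solves the Hankel system $\sum_{i=0}^nq_i\tilde m_{k+i}=0$, $0\le k<n$, with $q_n=1$. It computes the roots $\tilde x_j$ of $q(z)=\sum q_iz^i$, and then solves $V(\tilde x)\tilde\alpha=\tilde m_{<n}$. The output reproduces all $2n$ entries of $\tilde m$.

**Theorem 1** ([15, Theorems 2 and 3]). *Let $\mu$ be clustered and $|\tilde m-m(\mu)|\le\epsilon\le c\,\delta^{2\ell_*-1}$, with $c$ a small constant. For a node in a cluster of size $\ell$,*
$$|\tilde x_j-x_j|\lessapprox\delta^{2-2\ell}\epsilon,\qquad|\tilde\alpha_j-\alpha_j|\lessapprox\begin{cases}\delta^{1-2\ell}\epsilon,&\ell>1,\\ \epsilon,&\ell=1.\end{cases}$$

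The Hankel matrix of $\mu$ equals $V(x)\operatorname{diag}(\alpha)V(x)^\top$, so its smallest singular value is $\gtrapprox\delta^{2\ell_*-2}$. Suppose that $\nu$ has at most $n$ nodes and $\|\mu-\nu\|\le\epsilon$. Then the Hankel matrix of $\nu$ is invertible, so $\nu$ has exactly $n$ nodes and is the output of PM on $m(\nu)$.

Hence *every such $\nu$ obeys the bounds of Theorem 1*. In this sense a rounding with residual $O(\epsilon)$ keeps all the cancellations.

### 2.3. The cost of simple rounding

**Proposition 1.** *Let cluster $s$ have size $\ell\ge2$.*

1. *Rounding each node down gives $\operatorname{err}_s\lessapprox h\delta^{\ell-1}$.*
2. *For every shape there are a centre and real amplitudes of modulus $\asymp1$ for which $\operatorname{err}_s\gtrapprox h\delta^{\ell-1}$.*
3. *Let the shape and the amplitudes be independent, with bounded densities, and let $\theta>0$. Suppose that the nodes in $I_s$ of a competitor $\nu$ in Definition 2(1) are chosen as a function of the shape alone. Then $\|\mu-\nu\|\gtrapprox h\delta^{\ell-1}$ with probability at least $1-\theta$, whatever the amplitudes of $\nu$.*

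The proof is at the end of Section 4. Any improvement must therefore use the amplitudes, and it cannot hold for all signals.

## 3. Main results

Fix $D>0$. A cluster has *random amplitudes* if its amplitude vector has a density bounded by $D$ on $\mathcal A_\ell$ and is independent of its shape. Its entries need not be independent, and positive amplitudes are allowed when $\mathbb F=\mathbb R$. We use the condition
$$h\le\delta\quad\text{if }\mathbb F=\mathbb C,\qquad h\le\delta^{1+1/\ell}\quad\text{if }\mathbb F=\mathbb R.\tag{3}$$

In both theorems $\theta>0$ is arbitrary, and $K$ depends only on $\theta,D,n,\tau,T,\mathfrak m,\mathfrak M$.

**Theorem 2** (Optimal rounding). *Let cluster $s$ of $\mu$ have size $\ell\ge2$, random amplitudes, and a shape with density bounded by $D$. Assume (3). Then, with probability at least $1-\theta$,*
$$K^{-1}\mathcal E_\ell(h,\delta)\le\operatorname{err}_s(\mu,h)\le K\mathcal E_\ell(h,\delta).$$
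*The upper bound is attained by changing only cluster $s$, with new amplitudes in $\mathbb F$.*

Several clusters can thus be rounded separately, each to its own grid, and the total residual is at most the sum of the individual ones.

**Theorem 3** (Exact recovery). *Let $\mu$ be a clustered grid signal with $\ell_*\ge2$, all of whose clusters have random amplitudes. Assume (3) with $\ell=\ell_*$.*

1. *For every fixed support, $\operatorname{gap}(\mu,h)\ge K^{-1}\mathcal E_{\ell_*}(h,\delta)$ with probability at least $1-\theta$.*
2. *Suppose that a largest cluster has a random shape, which takes each grid position with probability at most $D(h/\delta)^{\ell_*}$. Then $\operatorname{gap}(\mu,h)\le K\mathcal E_{\ell_*}(h,\delta)$ with probability at least $1-\theta$.*

**Remark 2** (Arbitrary bandwidth). Both theorems also hold for signals on the real line with the norm $\sup_{|s|\le\Omega}|\sum_j\alpha_je^{\imath st_j}|$, when the centres are $\gtrapprox1/\Omega$ apart. One replaces $h,\delta$ by $\Omega h,\Omega\delta$, and the constants do not depend on $\Omega$. The proofs use the particular norm only through Lemma 1, which is extended to this setting in Appendix A.1.

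### 3.1. Proof outline

Measure the nodes of a cluster in units of $\delta$. The node vectors that fit the samples within $\epsilon$ form, near the true shape, a curved box with sides
$$\min\big(1,\ \epsilon\delta^{-\ell-\lfloor i/r\rfloor}\big),\qquad0\le i<\ell.$$
The number $\mathcal E_\ell$ is the value of $\epsilon$ at which this box has the volume of one grid cell.

Below this value, a first moment estimate shows that there is usually no competing grid point, either near the cluster or far from it. Above it, a packing argument proves Theorem 3(2).

The upper bound in Theorem 2 is harder. The box may be much thinner than the grid step, and too curved for the geometry of numbers to apply. We show that the number of grid points in the box changes little, in mean square, when the grid is shifted. The reason is that a shift of one grid point can be compensated by a change of the amplitudes.

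## 4. Preliminary results

Fix a cluster of size $\ell$ with amplitudes $\alpha$ and shape $\xi$. Rotations preserve $\|\cdot\|$, so we take its centre to be $0$, and denote the cluster by $\mu_{\alpha,\xi}$. Put $\eta=h/\delta\le1$. In the variable $t/\delta$, the grid is a translate $\Lambda$ of $\eta\mathbb Z$.

For $y\in\mathbb R^\ell$ define
$$Q_y(u)=\prod_{i=1}^\ell(u-y_i),\qquad w(y)=\big(Q_y(\xi_j)\big)_{j=1}^\ell,\qquad R(y)=\max_{0\le m<\ell}\delta^{\ell+m}\Big|\sum_j\alpha_j\xi_j^mw_j(y)\Big|.$$
Fix $y^*\in\Lambda$ with $T/4\le\delta y^*\le T/2$.

**Lemma 1.**

1. *If $y$ has distinct entries and $\beta=V(y)^{-1}V(\xi)\alpha$, then $\|\mu_{\alpha,\xi}-\mu_{\beta,y}\|\lessapprox R(y)$.*
2. *Let $\nu$ have at most $n$ nodes, at most $\ell$ of them in $(-T/2,T/2)$. List the latter as $\delta y_i$, and complete $y$ to length $\ell$ with copies of $y^*$. Then $R(y)\lessapprox\|\mu-\nu\|$.*

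*Proof.* See Appendix A.1. ∎

Only $\ell$ of the real linear forms in $R$ matter. Let $\pi_i$ be the identity if $r=1$. If $r=2$, let $\pi_i=\operatorname{Re}$ for even $i$ and $\pi_i=\operatorname{Im}$ for odd $i$. Define
$$A(\alpha,\xi)=\big[\pi_i(\alpha_j)\,\xi_j^{\lfloor i/r\rfloor}\big]_{0\le i<\ell,\ 1\le j\le\ell},\qquad\Phi(\alpha,\xi,y)=A(\alpha,\xi)\,w(y).$$
For $\gamma>0$, let $\mathcal K_\gamma$ be the compact set of $(\alpha,\xi)\in\mathcal A_\ell\times U_\ell$ such that, for every $k$, all $k\times k$ minors of the first $k$ rows of $A$ have modulus at least $\gamma$. Constants in statements about $\mathcal K_\gamma$ may depend on $\gamma$.

**Lemma 2.**

1. *As $\gamma\to0$, $\operatorname{Leb}\{\alpha\in\mathcal A_\ell:(\alpha,\xi)\notin\mathcal K_\gamma\}\to0$ uniformly in $\xi\in U_\ell$.*
2. *On $\mathcal K_\gamma$ we have $R(y)\asymp\max_i\delta^{\ell+\lfloor i/r\rfloor}|\Phi_i(\alpha,\xi,y)|$ for all $y$.*
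3. *There is $c_\gamma>0$ with the following property. Let $(\alpha,\xi)\in\mathcal K_\gamma$, $0\ne w\in\mathbb R^\ell$ and $1\le k\le\ell$, and suppose that $|(A(\alpha,\xi)w)_{<k}|\le c_\gamma|w|$. Then $k<\ell$. Moreover, the matrix of the real linear map $\beta\mapsto(A(\beta,\xi)w)_{<k}$ has a $k\times k$ submatrix whose inverse has norm $\lessapprox1/|w|$.*

*Proof.* See Appendix A.2. ∎

Let $d(y)$ be the distance from $y$ to the set of permutations of $\xi$, and let $Y(y)=\prod_i(1+|y_i|)$.

**Lemma 3.** *For all $y\in\mathbb R^\ell$, we have $|w(y)|\gtrapprox\min(1,d(y))\,Y(y)$.*

*Proof.* The polynomial $Q_y-Q_\xi$ has degree less than $\ell$ and takes the values $w_j$ at the $\xi_j$. Its coefficients are therefore $O(|w|)$. Evaluating at $u=\imath$ gives $Y\lessapprox|Q_y(\imath)|\lessapprox1+|w|$.

If $|w|$ is below a small constant, Rouché's theorem gives $d\lessapprox|w|$. Hence $\min(1,d)(1+|w|)\lessapprox|w|$ in all cases. ∎

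Now put
$$\sigma_i(\epsilon)=\epsilon\,\delta^{-\ell-\lfloor i/r\rfloor},\qquad N(\epsilon)=\eta^{-\ell}\prod_{i=0}^{\ell-1}\min\big(1,\sigma_i(\epsilon)\big).$$

**Lemma 4.**

1. *For $K\ge1$, we have $N(\mathcal E_\ell/K)\le1/K$ and $N(K\mathcal E_\ell)\ge\min(K,\eta^{-\ell})$.*
2. *We have $\delta^\ell\eta^\ell\le\mathcal E_\ell\le\delta^\ell\eta$, and $\mathcal E_\ell$ is nonincreasing in $\ell$.*
3. *If $\ell\ge2$ and (3) holds, then $\sigma_1(\mathcal E_\ell)\le1$.*

*Proof.* The $\sigma_i$ are nondecreasing in $i$, so $N=\min_{0\le k\le\ell}\eta^{-\ell}\prod_{i<k}\sigma_i$. For $k\ge1$, the $k$-th term equals $(\epsilon/\mathcal E^{(k)})^k$, where $\mathcal E^{(k)}=\delta^{\ell+e_k}\eta^{\ell/k}$. This proves part 1, and shows that $\mathcal E_\ell$ is the least $\epsilon$ with $N(\epsilon)\ge1$.

The two bounds in part 2 follow from (2). Next, $N^{1/\ell}$ is the geometric mean of the numbers $\eta^{-1}\min(1,\sigma_i)$. Increasing $\ell$ decreases none of them and appends one that is at least as large as the others. So $N\ge1$ persists, and monotonicity follows.

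For $r=2$ we have $\sigma_1(\mathcal E_\ell)=\delta^{-\ell}\mathcal E_\ell\le1$. For $r=1$, condition (3) says that $\eta^\ell\le\delta$. Then $\mathcal E^{(k)}\le\delta^{\ell+(k-1)/2+1/k}\le\delta^{\ell+1}$ for every $k$, which proves part 3. ∎

Finally, on the diagonal $y=\xi$ we have
$$\Phi=0,\qquad\partial_\xi\Phi=-\partial_y\Phi=J(\alpha,\xi):=A(\alpha,\xi)\operatorname{diag}\big(Q_\xi'(\xi_j)\big).\tag{4}$$
On $\mathcal K_\gamma$, both $J$ and $J^{-1}$ are bounded.

*Proof of Proposition 1.* Rounding down gives distinct $y_j$ with $|y-\xi|<\eta$. So $|w|\lessapprox\eta$ and $R(y)\lessapprox\delta^\ell\eta$. Lemma 1(1) gives part 1.

For part 2, take $\alpha_j=1/Q_\xi'(\xi_j)$. Then $\sum\alpha_jw_j(y)$ is the coefficient of $u^{\ell-1}$ in $Q_y-Q_\xi$, which is $\sum\xi_j-\sum y_j$. Choose the centre so that $\sum t_j\in h(\mathbb Z+\frac12)$. Then $R(y)\ge\delta^\ell\eta/2$ for all $y\in\Lambda^\ell$, and Lemma 1(2) applies.

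For part 3, with probability at least $1-\theta/2$ we have $\operatorname{dist}(\xi_1,\Lambda)\gtrapprox\eta$. In that case $|w(y)|\gtrapprox\eta$ by Lemma 3. Given $\xi$, the vector $w$ is fixed, so $|\sum\alpha_jw_j|\le c|w|$ has probability $O(c)$. Choose $c$ small and apply Lemma 1(2). ∎

## 5. Proof of Theorem 2

We first bound the probability that a competing grid point exists.

**Proposition 2.** *Let $\ell\ge2$ and $\sigma_1(\epsilon)\le1$, and let the amplitudes be random. Suppose that $\xi$ either is a fixed point of $\Lambda^\ell$ or has density at most $D$. Then*
$$\mathbb P\big\{(\alpha,\xi)\in\mathcal K_\gamma,\ \text{and some }y\in\Lambda^\ell\text{ has }d(y)>0\text{ and }R(y)\le\epsilon\big\}\lessapprox N(\epsilon).$$

*Proof.* Fix $\xi$ and $y$ with $d(y)>0$, and put $w=w(y)$. The inequality $R(y)\le\epsilon$ implies $|(Aw)_i|\le\sigma_i$ for all $i$. Let $k$ be the number of indices with $\sigma_i\le c_\gamma|w|$.

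Suppose that $k\ge1$ and that some $\alpha$ with $(\alpha,\xi)\in\mathcal K_\gamma$ satisfies these inequalities. Then Lemma 2(3) applies. Integrating first over the $k$ coordinates that it provides, we see that all such $\alpha$ form a set of measure $\lessapprox\prod_{i<k}\sigma_i/|w|$. For $i\ge k$ we have $\sigma_i/|w|>c_\gamma$. Therefore
$$\mathbb P\{(\alpha,\xi)\in\mathcal K_\gamma,\ R(y)\le\epsilon\mid\xi\}\lessapprox\prod_{i=0}^{\ell-1}\min\Big(1,\frac{\sigma_i}{|w|}\Big).\tag{5}$$
This is trivially true for $k=0$ as well. Since $k=\ell$ is excluded, the probability vanishes unless $|w|\lessapprox\sigma_{\ell-1}$.

*Near points.* Let $\varrho\in\{1,\frac12,\frac14,\dots\}$. Under either hypothesis on $\xi$, the expected number of $y\in\Lambda^\ell$ with $\varrho/2<d(y)\le\varrho$ is $\lessapprox(\varrho/\eta)^\ell$. (For fixed $\xi\in\Lambda^\ell$ there are none when $\varrho<\eta$.) Such points have $|w|\gtrapprox\varrho$ by Lemma 3. By (5), their total contribution is
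$$\lessapprox\eta^{-\ell}\sum_{\varrho\lessapprox\min(1,\sigma_{\ell-1})}\ \prod_{i=0}^{\ell-1}\min(\varrho,\sigma_i)\le\eta^{-\ell}\prod_{i=0}^{\ell-2}\min(1,\sigma_i)\sum_{\varrho\lessapprox\min(1,\sigma_{\ell-1})}\varrho\ \lessapprox N(\epsilon).$$

*Far points.* If $d(y)>1$, then $|w|\gtrapprox Y(y)\ge1$. Since $\sigma_0\le\sigma_1\le1$, the right-hand side of (5) is $\lessapprox Y(y)^{-2}\prod_i\min(1,\sigma_i)$. It remains to note that $\sum_{y\in\Lambda^\ell}Y(y)^{-2}\lessapprox\eta^{-\ell}$. ∎

The converse is the main technical step. It holds however thin the box is.

**Proposition 3.** *Let $\ell\ge2$. There is $c_0=c_0(\gamma)\in(0,1)$ with the following property. Let $0<\rho_0\le\dots\le\rho_{\ell-1}\le c_0$ and $N_0=\eta^{-\ell}\prod_i\rho_i$. Then for all $(\alpha,\xi)\in\mathcal K_\gamma$, outside a set of measure $\lessapprox N_0^{-1/\ell}$, the set*
$$\mathcal B(\alpha,\xi)=\{y:\ |y-\xi|\le\tfrac14,\ \ |\Phi_i(\alpha,\xi,y)|\le\rho_i\ \text{for all }i\}$$
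*contains a point of $\Lambda^\ell$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* By Lemma 2(1), fix $\gamma$ so that $(\alpha,\xi)\in\mathcal K_\gamma$ with probability at least $1-\theta/2$.

For the lower bound, take $\epsilon=\mathcal E_\ell/K$. Almost surely $d(y)>0$ for all $y\in\Lambda^\ell$. By Lemma 4 and Proposition 2, all these $y$ satisfy $R(y)>\epsilon$, outside a further event of probability $O(1/K)$. Lemma 1(2) then gives $\operatorname{err}_s\gtrapprox\epsilon$.

For the upper bound, take $\epsilon=K\mathcal E_\ell$ and $\rho_i=\min(c_0,\sigma_i(\epsilon))$. By Lemma 4(1),
$$N_0\ge c_0^\ell\min(K,\eta^{-\ell}).\tag{6}$$
Every $y\in\mathcal B(\alpha,\xi)$ has distinct entries. On $\mathcal K_\gamma$, Lemmas 1(1) and 2(2) give
$$\|\mu_{\alpha,\xi}-\mu_{\beta,y}\|\le C\epsilon\qquad\text{for }y\in\mathcal B(\alpha,\xi),\quad\beta=V(y)^{-1}V(\xi)\alpha.\tag{7}$$
Choose $K$ large and $\eta_0$ small. For $\eta\le\eta_0$, the exceptional set of Proposition 3 then has probability at most $\theta/2$, and (7) gives the result.

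For $\eta>\eta_0$, Proposition 1(1) and Lemma 4(2) give $\operatorname{err}_s\lessapprox\delta^\ell\eta\le\eta_0^{1-\ell}\mathcal E_\ell$. Enlarging $K$ absorbs all the constants. ∎

## 6. Proof of Theorem 3

*Part 1.* Let $\nu$ be a grid signal whose support differs from that of $\mu$. The arcs $I_s$ are disjoint and $\sum\ell_s=n$. So either some $I_s$ contains fewer than $\ell_s$ nodes of $\nu$, or each contains exactly $\ell_s$ and the supports differ in one of them. In both cases Lemma 1(2) yields a cluster and a grid vector $y$ with $d(y)>0$ and $R(y)\lessapprox\|\mu-\nu\|$.

Put $\epsilon=\mathcal E_{\ell_*}/K$. It suffices to show that, with high probability, $R(y)>\epsilon$ for every cluster and every such $y$.

For a singleton, $R(y)\ge\mathfrak mh=\mathfrak m\mathcal E_1>\epsilon$ once $K$ is large. For a cluster of size $2\le\ell\le\ell_*$, Lemma 4 gives $N(\epsilon)\le1/K$. Also $\sigma_1(\epsilon)\le1$, because this holds for size $\ell_*$ and $\sigma_1$ increases with $\ell$. Apply Lemma 2(1) and Proposition 2 to each cluster, choosing first $\gamma$ small and then $K$ large. A union bound finishes the proof.

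*Part 2.* Work with the cluster of size $\ell=\ell_*$ whose shape is random. Take $\gamma$, $\epsilon=K\mathcal E_\ell$ and $\rho_i$ as in the upper bound of Theorem 2. After decreasing $c_0$ if necessary, (4) and the inverse function theorem give
$$\operatorname{Leb}\mathcal B(\alpha,\xi)\gtrapprox\prod_i\rho_i\qquad\text{on }\mathcal K_\gamma.$$

For $\xi\in\Lambda^\ell\cap U_\ell$, let $\mathcal G_\xi$ be the set of $\alpha$ such that $(\alpha,\xi)\in\mathcal K_\gamma$ and
$$\|\mu_{\alpha,\xi}-\mu_{\alpha',\xi'}\|>2C\epsilon\quad\text{for all }(\alpha',\xi')\in\mathcal K_\gamma\text{ with }\xi'\in\Lambda^\ell\setminus\{\xi\}.$$
Here $C$ is the constant in (7). If $(\alpha,\xi)\in\mathcal K_\gamma$ and $\alpha\notin\mathcal G_\xi$, then replacing this cluster shows that $\operatorname{gap}(\mu,h)\le2C\epsilon$.

By (7) and the triangle inequality, the sets
$$S_\xi=\big\{\big(V(y)^{-1}V(\xi)\alpha,\ y\big):\ \alpha\in\mathcal G_\xi,\ y\in\mathcal B(\alpha,\xi)\big\}$$
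are pairwise disjoint. They lie in a fixed bounded set. The map $(\alpha,y)\mapsto(V(y)^{-1}V(\xi)\alpha,y)$ is injective with Jacobian $\asymp1$, so $\operatorname{Leb}S_\xi\gtrapprox\operatorname{Leb}(\mathcal G_\xi)\prod\rho_i$. Summing over $\xi$,
$$\mathbb P\{\alpha\in\mathcal G_\xi\}\le D^2\eta^\ell\sum_\xi\operatorname{Leb}\mathcal G_\xi\lessapprox1/N_0.$$
By (6), this is at most $\theta/2$ when $K$ is large and $\eta\le\eta_0$.

For $\eta>\eta_0$, apply Lemma 1(1) with $y_j=\xi_j+\eta$. The new support omits the first node, so $\operatorname{gap}(\mu,h)\lessapprox\delta^\ell\eta\lessapprox\mathcal E_\ell$. ∎

**Remark 3.** Beyond $h\le\delta$, condition (3) was used only for the far points in Proposition 2. For real amplitudes and any $h\le\delta$ we still have $\sigma_0\le1$, and Lemma 1(2) produces only vectors with $|y|\le1/\delta$. Over these, $\sum Y^{-1}\lessapprox\eta^{-\ell}\log^\ell(1/\delta)$. So in this range the upper bounds hold as stated, and the lower bounds hold after division by $\log^\ell(1/\delta)$.

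## 7. Computing the rounding

### 7.1. Lattice rounding

We use Babai's algorithm [2]. Given a rational lattice of rank $n$ and a rational target, it finds in polynomial time a lattice point whose Euclidean distance to the target is within a factor $2^{n/2}$ of the minimum.

**Algorithm 1** (Prony's method with lattice rounding).

*Input:* samples $\tilde m\in\mathbb C^{2n}$ and a grid step $h$.

1. Run PM to obtain $q$, $\tilde\alpha_j$ and $\tilde x_j=e^{\imath\tilde t_j}$, where $\tilde t_j\in\mathbb C$.
2. Form the real affine map $\mathcal L:\mathbb R^n\to\mathbb C^n$ given by
$$\mathcal L_k(u)=\sum_{j=1}^n\tilde\alpha_j\,q'(\tilde x_j)\,\tilde x_j^{k+1}\,(u_j-\tilde t_j),\qquad0\le k<n.$$
3. Use Babai's algorithm to find $\hat t\in(h\mathbb Z)^n$ that approximately minimizes $\|\mathcal L(u)\|_2$.
4. Put $\hat x_j=e^{\imath\hat t_j}$ and solve $V(\hat x)\hat\alpha=\tilde m_{<n}$.

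*Output:* the grid signal $\hat\nu$ with nodes $\hat t_j$ and amplitudes $\hat\alpha_j$.

**Theorem 4.** *Let $\mu$ be clustered and $|\tilde m-m(\mu)|\le\epsilon\le c\,\delta^{3\ell_*-2}$, with $c$ a small constant. Suppose that some grid signal $\nu$ satisfies $|\tilde m-m(\nu)|\le\epsilon$. Then*
$$|\tilde m-m(\hat\nu)|\lessapprox\epsilon.$$
*In particular, $\hat\nu$ obeys the bounds of Theorem 1. If $\mu$ is a grid signal and also $\epsilon\le c\operatorname{gap}(\mu,h)$, then $\hat\nu$ has the same support as $\mu$.*

No genericity is assumed. For $h\le c'\delta^{2\ell_*-1}$, with $c'$ a small constant, Lemma 4(2) puts $\mathcal E_{\ell_*}$ in the required range. The algorithm then attains the threshold of Theorem 3, and, for a single cluster, the rate of Theorem 2.

*Proof.* Let $\ell(j)$ be the size of the cluster containing node $j$. By Theorem 1, the mutual distances of the $\tilde x_j$ are comparable to those of the $x_j$, and $|\tilde\alpha_j|\asymp|\tilde x_j|\asymp1$. So $|q'(\tilde x_j)|\asymp\delta^{\ell(j)-1}$. Row $j$ of $V(\tilde x)^{-1}$ consists of the coefficients of a Lagrange polynomial, and is $O(\delta^{1-\ell(j)})$. Hence
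$$|u_j-\tilde t_j|\lessapprox\delta^{2-2\ell(j)}|\mathcal L(u)|\qquad\text{for all }u.\tag{8}$$

Write $q_u(z)=\prod_j(z-e^{\imath u_j})=\sum_iq_{u,i}z^i$, and define
$$\mathcal R_k(u)=\sum_{i=0}^nq_{u,i}\tilde m_{k+i}=\sum_j\tilde\alpha_j\tilde x_j^kq_u(\tilde x_j),\qquad0\le k<n.$$
Suppose that
$$|u_j-\tilde t_j|\lessapprox\epsilon\,\delta^{2-2\ell(j)}\qquad\text{for all }j.\tag{9}$$
Comparing the factors of $q_u$ one at a time gives
$$q_u(\tilde x_j)=-\imath\tilde x_jq'(\tilde x_j)(u_j-\tilde t_j)\big(1+O(\epsilon\delta^{1-2\ell_*})\big).$$
The main term is $O(\epsilon\delta^{1-\ell_*})$. Thus (9) implies
$$|\mathcal R(u)+\imath\mathcal L(u)|\lessapprox\epsilon^2\delta^{2-3\ell_*}\le\epsilon.\tag{10}$$

Since $\|\mu-\nu\|\le2\epsilon$, Section 2.2 shows that the nodes $u^*$ of $\nu$ satisfy (9), when suitably ordered and lifted to $\mathbb R$. The recurrence with coefficients $q_{u^*,i}$ annihilates $m(\nu)$, so $|\mathcal R(u^*)|\le2^n\epsilon$. By (10), $|\mathcal L(u^*)|\lessapprox\epsilon$, and therefore $|\mathcal L(\hat t)|\lessapprox\epsilon$.

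By (8), the vector $\hat t$ satisfies (9). So the $\hat x_j$ are distinct, and $|\mathcal R(\hat t)|\lessapprox\epsilon$ by (10). The residual $e=\tilde m-m(\hat\nu)$ satisfies $e_{<n}=0$ and $\sum_iq_{\hat t,i}e_{k+i}=\mathcal R_k(\hat t)$. This recurrence is monic with bounded coefficients, so $|e|\lessapprox\epsilon$. The remaining claims follow from $\|\mu-\hat\nu\|\lessapprox\epsilon$. ∎

For fixed $n$, all condition numbers above are bounded by a power of $1/\epsilon$. Computing with $O(\log(1/\epsilon))$ bits changes $\mathcal L(u)$ by at most $\epsilon(1+|u-\tilde t|)$, which is harmless by (8). The running time is therefore polynomial in $\log M$ and $\log(1/\epsilon)$.

### 7.2. Rounding two nodes is NP-hard

For a single pair of nodes, Theorem 4 applies when $\epsilon\le c\delta^4$, while PM itself is stable up to $\epsilon\asymp\delta^3$.

**Theorem 5.** *Fix $\lambda>0$ and $K\ge1$, and let $n=2$. The input consists of $M$ in binary, a rational $\epsilon>0$, and $\tilde m\in\mathbb Q[\imath]^4$. It is promised that $|\tilde m-m(\mu)|\le\epsilon\le\delta^{4-\lambda}$, where $\mu$ has two nodes at distance $\delta\in[h,\delta_0]$ and amplitudes in $[\frac13,\frac23]$. It is NP-hard to distinguish between the following cases:*

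- *some grid signal $\nu$ has $|\tilde m-m(\nu)|\le\epsilon$;*
- *every grid signal $\nu$ has $|\tilde m-m(\nu)|>K\epsilon$.*

The binary encoding matters, since exhaustive search takes time polynomial in $M$. The idea of the proof is that a short arc of the Prony curve, written in a skew basis of $\mathbb Z^2$, is nearly the parabola $x^2=A+By$. The letters in this subsection and in Appendix C are local.

Recall that Partition asks whether given positive integers $c_j$ admit signs with $\sum\pm c_j=0$. It is NP-complete [14].

**Lemma 5.** *Fix an integer $G\ge1$. From an instance of Partition one can compute, in polynomial time, integers $A,B,H$ with $0\le A<B$, $H\ge1$ and $GH<B$, such that the following holds. For a yes-instance, $x^2\equiv A\pmod B$ has a solution with $|x|\le H$. For a no-instance, it has no solution with $|x|\le GH$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 5.* Fix an integer $p\ge\max(3,2/\lambda)$. Apply Lemma 5 with a large $G=G(K,\lambda)$. The implied constants below do not depend on $G$. Put
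$$L=B^p,\qquad g=L(L+1)B,\qquad S=L(L+1)(g^2-A),\qquad M=L^5B^3H.$$
Let $a_*,b_*>0$ solve $a_*b_*=S$ and $b_*-a_*=g$. Let $\mu$ have nodes $-a_*h$ and $b_*h$, with amplitudes $b_*/(a_*+b_*)$ and $a_*/(a_*+b_*)$ respectively.

These amplitudes are $\frac12+O(1/L)$, and $\delta\asymp h\sqrt S\asymp(L^2B^2H)^{-1}$. The integrals of $1,t,t^2,t^3$ against $\mu$ are $1,0,h^2S,h^3Sg$.

For the grid nodes $-ah$ and $bh$, with $a,b\in\mathbb Z$, put $z=g+a-b$. The quantity $R$ of Lemma 1 is then
$$R=\max\{h^2|ab-S|,\ h^3S|z|\}\asymp\epsilon_0\max\Big\{\frac{B|ab-S|}{L^2},\ \frac{|z|}{LH}\Big\},\qquad\epsilon_0=\frac{L^2}{BM^2}.\tag{11}$$

Let $\tilde m$ approximate $m(\mu)$ within $\epsilon_0$, and let $\epsilon=C_1\epsilon_0$ for a large absolute integer $C_1$. These data can be computed in polynomial time. Moreover
$$\epsilon_0\asymp\delta^4BH^2\le\delta^4B^3\lessapprox\delta^{4-3/(2p)},$$
so the promise holds for large $G$.

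The substitution
$$a=L(g+x)+y,\qquad b=(L+1)(g-x)-y$$
is a bijection of $\mathbb Z^2$. It gives $z=(2L+1)x+2y$, $a+b=(2L+1)g-x$, and
$$ab-S=L(L+1)(A+By-x^2)-(2L+1)xy-y^2.\tag{12}$$

*Yes-instances.* Let $x^2=A+By$ with $|x|\le H$, so that $|y|\le B$. Then $a+b>0$, $|z|\lessapprox LH$, and $|ab-S|\lessapprox LB^2\le L^2/B$. By (11) and Lemma 1(1), some grid signal has residual at most $\epsilon$, provided that $C_1$ is large enough.

*No-instances.* Suppose that some grid signal has residual at most $K\epsilon$. From here on, constants may depend on $K$. Lemma 1(2) and (11) give integers $a,b$ with
$$|ab-S|\lessapprox L^2/B,\qquad|z|\lessapprox LH.$$
By ordering the two nodes we may assume that $a+b\ge0$. We have
$$(a+b)^2=4ab+(g-z)^2,\qquad(2L+1)^2g^2=4S+4L(L+1)A+g^2.$$
Subtracting,
$$-x\big(a+b+(2L+1)g\big)=4(ab-S)-4L(L+1)A-2gz+z^2=O(gLH).$$
Hence $|x|\lessapprox H$, and the formula for $z$ gives $|y|\lessapprox LH$.

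Next rewrite (12) as
$$y\big(g-(2L+1)x-y\big)=ab-S-L(L+1)(A-x^2).$$
For large $G$ the bracket on the left is at least $g/2$, so $|y|\lessapprox B$. Returning to (12), we find
$$|A+By-x^2|\lessapprox\frac1B+\frac{B^2}L\lessapprox\frac1B.$$
For large $G$ this integer is zero, and $|x|\le GH$. This contradicts Lemma 5. ∎

## Appendix A. Proofs – Section 4

### A.1. Proof of Lemma 1

Put $t_j=\delta\xi_j$ and $p(t)=\prod_i(t-\delta y_i)$. Then
$$R(y)=\max_{0\le m<\ell}\Big|\sum_j\alpha_jt_j^mp(t_j)\Big|.$$
We use a consequence of Newton's formula and the Hermite–Genocchi formula. If a function has bounded derivatives of orders $0,\dots,\ell-1$ on a bounded convex set, then its interpolating polynomial at $\ell$ points of that set has bounded coefficients.

*Part 1.* Let $f(t)=e^{\imath st}$ with $s$ real and $|s|\le2n-1$. The measures $\mu_{\alpha,\xi}$ and $\mu_{\beta,y}$ agree on polynomials in $t$ of degree less than $\ell$. Subtracting from $f$ its interpolant at the points $\delta y_i$ gives
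$$\int f\,d(\mu_{\alpha,\xi}-\mu_{\beta,y})=\sum_j\alpha_jp(t_j)g(t_j),\qquad g(t)=f[\delta y_1,\dots,\delta y_\ell,t].$$
The divided difference $g$ has bounded derivatives on $\mathbb R$. Replacing $g$ by its interpolant at the $t_j$ bounds the sum by $O(R(y))$.

*Part 2.* Let $P(z)=\prod(z-e^{\imath t'})$, where $t'$ runs over the nodes of $\nu$ and the nodes of $\mu$ outside the cluster. It has degree at most $2n-\ell$ and bounded coefficients.

The function $G(t)=p(t)/P(e^{\imath t})$ is holomorphic and bounded on the complex disc $|t|\le T/4$. Indeed, each factor of $P$ with $|t'|<T/2$ is paired with the factor $t-t'$ of $p$, and all other factors of $P$ are bounded away from zero.

For $m<\ell$, view $t^mG(t)$ as a function of $z=e^{\imath t}$. It is holomorphic and bounded for $|z-1|\le T/8$. For small $\delta$, Cauchy's estimates show that its interpolant $S_m$ at the cluster nodes $x_j$ has bounded coefficients. Since $\deg(PS_m)\le2n-1$,
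$$\Big|\sum_j\alpha_jt_j^mp(t_j)\Big|=\Big|\int(PS_m)(e^{\imath t})\,d(\mu-\nu)\Big|\lessapprox\|\mu-\nu\|.\qquad∎$$

*The setting of Remark 2.* Rescale so that $\Omega=2n-1$. Part 1 was proved for all real $|s|\le2n-1$. In part 2, replace each factor $e^{\imath t}-e^{\imath t'}$ with $|t'|>1$ by $e^{\imath t/|t'|}-e^{\imath t'/|t'|}$. The new factor has modulus $\asymp1$ on the disc. The test function remains an exponential sum with bounded coefficients and frequencies in $[0,2n-1]$, so the proof goes through.

### A.2. Proof of Lemma 2

*Part 1.* For fixed $\xi$, each of the minors is a nonzero polynomial in the real coordinates of $\alpha$. For $r=1$ it is a product of amplitudes times a Vandermonde determinant. For $r=2$, put $\alpha_j=1$ in $\lceil k/2\rceil$ of the chosen columns and $\alpha_j=\imath$ in the others. Up to sign, the minor becomes a product of two Vandermonde determinants.

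Hence the smallest modulus $\varphi(\alpha,\xi)$ of these minors is continuous, and for each $\xi$ it vanishes only on a null set. Suppose that $\xi^{(a)}\to\xi$ and $\gamma_a\to0$. Within $\mathcal A_\ell$,
$$\{\varphi(\cdot,\xi^{(a)})<\gamma_a\}\subset\{\varphi(\cdot,\xi)\le\gamma_a+o(1)\},$$
and the measure of the right-hand side tends to zero. Compactness of $U_\ell$ gives uniformity.

*Part 2.* Up to a constant factor, $R(y)$ is the maximum over $0\le i<r\ell$ of
$$\delta^{\ell+\lfloor i/r\rfloor}\Big|\sum_j\pi_i(\alpha_j)\xi_j^{\lfloor i/r\rfloor}w_j\Big|.$$
The terms with $i<\ell$ are those in the statement. The others are $\lessapprox\delta^{\ell+\lfloor(\ell-1)/r\rfloor}|w|$, and $|w|\lessapprox|\Phi|$ because $A^{-1}$ is bounded.

*Part 3.* Let $I$ index the $k$ entries of $w$ of largest modulus. The submatrix of $A$ formed by the first $k$ rows and the columns in $I$ has a bounded inverse. So
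$$|w|=|w_I|\le C\big(|(Aw)_{<k}|+|w_{I^c}|\big).$$
With $c_\gamma=1/(2C)$, the hypothesis gives $|w_{I^c}|\ge c_\gamma|w|$. Thus $k<\ell$, and $|w_j|\ge c_\gamma|w|$ for all $j\in I$.

For $r=1$, select the variables $\beta_j$ with $j\in I$. For $r=2$, select the real parts of $\lceil k/2\rceil$ of them and the imaginary parts of the rest. After reordering, the resulting submatrix is block diagonal. Each block is a Vandermonde matrix in separated points $\xi_j$, multiplied by $\operatorname{diag}(w_j)$. Its inverse is therefore $O(1/|w|)$. ∎

## Appendix B. Proof of Proposition 3

We may assume that $N_0\ge1$. By compactness, it suffices to bound the exceptional set in a neighbourhood of a given point $\omega^0=(\alpha^0,\xi^0)\in\mathcal K_\gamma$, chosen independently of $\eta$ and the $\rho_i$. We identify $\mathbb F^\ell$ with $\mathbb R^{r\ell}$ and write $\omega=(\alpha,\xi)$.

### B.1. Local coordinates

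By (4), near $(\alpha,y,b)=(\alpha^0,\xi^0,0)$ the equation $\Phi(\alpha,\xi,y)=b$ has a unique smooth solution $\xi=\Xi(\alpha,y,b)$ close to $\xi^0$. It satisfies $\Xi(\alpha,y,0)=y$. Put
$$\Psi(\alpha,y,b,v)=\Phi\big(\alpha,\Xi(\alpha,y,b),y+v\big).$$
Since $\Psi=b$ at $v=0$, Taylor's formula gives a smooth matrix function $B$ with
$$\Psi=b+B(\alpha,y,b,v)\,v,\qquad B(\alpha,y,0,0)=-J(\alpha,y).\tag{13}$$
In particular, $\partial_\alpha\Psi$ and $\partial_\alpha^2\Psi$ are $O(|v|)$, while $\partial_v\Psi$ and $\partial_\alpha\partial_v\Psi$ are $O(1)$.

Let $c_1=c_\gamma/3$. Let $c_2\le c_1$ be small in terms of the inverse bound in Lemma 2(3). Choose small open cubes $\mathcal U\ni\alpha^0$ and $\mathcal Y\ni\xi^0$, the latter of side at most $\frac14$. Choose a smooth $\psi\ge0$ with compact support in $\mathcal U\times\mathcal Y$, equal to $1$ near $\omega^0$. Finally choose $c_0$. These choices can be made so that:

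- For $\alpha\in\mathcal U$, $y,y+v\in\mathcal Y$ and $|b|\le c_0$, both $B$ and $\partial_\alpha B$ are within $c_2$, in operator norm, of their values at $(\alpha^0,\xi^0,0,0)$.
- For $\omega\in\operatorname{supp}\psi$, the set $\{y\in\mathcal Y:|\Phi(\omega,y)|\le c_0\}$ lies in a fixed compact subset of $\mathcal Y$. The map $\Phi(\omega,\cdot)$ takes it diffeomorphically onto the cube $|b|\le c_0$, with Jacobian $\asymp1$.

Let $0\le\phi\le1$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. Put $\chi(b)=\prod_i\phi(b_i/\rho_i)$. Let $g_y(\omega)=\chi(\Phi(\omega,y))$ for $y\in\mathcal Y$, and $g_y=0$ otherwise. Define
$$F(y,y')=\int\psi\,g_y\,g_{y'}\,d\omega,\qquad\mathcal V=\prod_i\rho_i,\qquad\Pi(\varrho)=\prod_i\min\Big(1,\frac{\rho_i}\varrho\Big).$$
The function $F$ is smooth and supported in $\mathcal Y\times\mathcal Y$.

### B.2. The pair correlation varies slowly

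We claim that
$$0\le F\lessapprox\mathcal V,\qquad|\nabla_vF(y,y+v)|\lessapprox\mathcal V\,\frac{\Pi(|v|)}{|v|}\quad(v\ne0).\tag{14}$$

Substituting $\xi=\Xi(\alpha,y,b)$ gives
$$F(y,y+v)=\int\chi(b)\Big(\int_{\mathcal U}u\,d\alpha\Big)db,\qquad u=\tilde\psi\cdot\chi(\Psi),\quad\tilde\psi=\psi(\alpha,\Xi)\,|\det\partial_b\Xi|.$$
The function $\tilde\psi$ does not depend on $v$. It has compact support in $\alpha\in\mathcal U$, and it is bounded together with its first derivatives. Since $\int\chi\asymp\mathcal V$, the first estimate in (14) follows.

For the second, fix $y$, $v$, and $b$ with $|b_i|\le\rho_i$. It suffices to show that $|\partial_{v_j}\int u\,d\alpha|\lessapprox\Pi(|v|)/|v|$. The function $u$ and its derivatives vanish outside
$$\mathcal S=\{\alpha\in\mathcal U:\ |\Psi_i|\le\rho_i\text{ for all }i\},$$
so we assume that $\mathcal S\ne\emptyset$. Let $k$ be the number of indices with $\rho_i\le c_1|v|$. If $k=0$, then $\Pi(|v|)\asymp1$, and direct differentiation gives the bound.

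Let $k\ge1$. At a point of $\mathcal S$, (13) gives $|(Bv)_{<k}|\le2c_1|v|$. Hence $|(J(\omega^0)v)_{<k}|\le c_\gamma|v|$. The vector $w=\operatorname{diag}(Q'_{\xi^0}(\xi_j^0))\,v$ satisfies $|w|\ge|v|$, so Lemma 2(3) applies to it at $\omega^0$. It provides $k$ real coordinates $\alpha'$ of $\alpha$ such that the constant matrix
$$M_0=\partial_{\alpha'}\big(J(\alpha,\xi^0)v\big)_{<k}$$
has $\|M_0^{-1}\|\lessapprox1/|v|$.

Throughout $\mathcal U$ we have $\partial_{\alpha'}\Psi_{<k}=-M_0+O(c_2|v|)$. Since $c_2$ is small and $\mathcal U$ is convex, the map $\alpha'\mapsto\Psi_{<k}$ is injective on each slice of $\mathcal U$, and its Jacobian matrix has inverse $O(1/|v|)$. Consequently
$$\operatorname{Leb}\mathcal S\lessapprox\prod_{i<k}\frac{\rho_i}{|v|}\lessapprox\Pi(|v|).\tag{15}$$

Now define the vector field
$$W=(\partial_{\alpha'}\Psi_{<k})^{-1}\,\partial_{v_j}\Psi_{<k}$$
on $\mathcal U$. By the bounds following (13), both $W$ and $\operatorname{div}_{\alpha'}W$ are $O(1/|v|)$. Let $X=\partial_{v_j}-W\cdot\nabla_{\alpha'}$. Integration by parts gives
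$$\partial_{v_j}\int u\,d\alpha=\int\big(Xu-u\operatorname{div}_{\alpha'}W\big)\,d\alpha.$$

By construction, $X\Psi_i=0$ for $i<k$. For $i\ge k$ we have $X\Psi_i=O(1)$, so $X[\phi(\Psi_i/\rho_i)]=O(1/\rho_i)=O(1/|v|)$. Also $X\tilde\psi=O(1/|v|)$. The integrand is thus $O(1/|v|)$ and vanishes outside $\mathcal S$. Together with (15), this proves (14).

### B.3. The variance

For $s\in[0,\eta]^\ell$ let $Z_s=\sum_{y\in\Lambda^\ell+s}g_y$. The average of $Z_s$ over $s$ is
$$\bar Z=\eta^{-\ell}\int g_y\,dy\asymp N_0\qquad\text{on }\operatorname{supp}\psi.$$
For $s'\in\{0,s\}$ we have
$$\Big|\int\psi\,Z_{s'}(Z_0-Z_s)\,d\omega\Big|\le\sum_{y\in(\Lambda^\ell+s')\cap\mathcal Y}\ \sum_{y'\in\Lambda^\ell}|F(y,y')-F(y,y'+s)|.\tag{16}$$

There are $O(\eta^{-\ell})$ points $y$. For each of them, the points $y'$ with $|y'-y|\le2\eta$ contribute $O(\mathcal V)$. For $a\ge1$, there are $O(2^{a\ell})$ points $y'$ with $2^a\eta<|y'-y|\le2^{a+1}\eta$. By (14), each contributes $O(\mathcal V\,2^{-a}\,\Pi(2^a\eta))$. Moreover
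$$2^{a\ell}\,\Pi(2^a\eta)=\prod_i\min(2^a,\rho_i/\eta)\le\min(2^{a\ell},N_0).$$
Since $\ell\ge2$, the right-hand side of (16) is
$$\lessapprox N_0\sum_{a\ge0}2^{-a}\min(2^{a\ell},N_0)\lessapprox N_0^{2-1/\ell}.$$

Combining the two choices of $s'$ gives $\int\psi(Z_0-Z_s)^2\,d\omega\lessapprox N_0^{2-1/\ell}$. Averaging over $s$ and using Jensen's inequality, we obtain
$$\int\psi\,(Z_0-\bar Z)^2\,d\omega\lessapprox N_0^{2-1/\ell}.$$
Therefore $\int_{\{Z_0=0\}}\psi\,d\omega\lessapprox N_0^{-1/\ell}$. At every $\omega\in\operatorname{supp}\psi$ with $Z_0(\omega)>0$, the set $\mathcal B(\omega)$ contains a point of $\Lambda^\ell$. ∎

## Appendix C. Proof of Lemma 5

Let $c_1,\dots,c_d$ be the instance. Let $P_0$ be the least power of $2$ exceeding $\sum c_j$. For $1\le j\le d$, let $P_j$ be the least power of the $j$-th odd prime $p_j$ that exceeds $2d(G+1)P_0$. Put $P=P_1\cdots P_d$.

The congruence $k_jP/P_j\equiv c_j\pmod{P_0}$ has two solutions $k_j\in[1,2P_0]$, which differ by $P_0$. Choose one that is not divisible by $p_j$. Put
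$$\theta_j=k_jP/P_j,\qquad H=\sum_j\theta_j,\qquad B=P_0^2P.$$
Then $(G+1)H<P$, and $H\equiv\theta_j$ is a unit modulo $P_j$. Define $A\in[0,B)$ by
$$A\equiv0\pmod{P_0^2},\qquad A\equiv H^2\pmod P.$$
All these numbers can be computed in polynomial time.

Suppose that $\sum s_jc_j=0$ with $s_j=\pm1$, and put $x=\sum s_j\theta_j$. Then $|x|\le H$, $P_0\mid x$, and $x\equiv\pm H\pmod{P_j}$ for each $j$. So $x^2\equiv A\pmod B$.

Conversely, suppose that $x^2\equiv A\pmod B$ and $|x|\le GH$. Modulo the odd prime power $P_j$, the only square roots of the unit $H^2$ are $\pm\theta_j$. Hence $x\equiv\sum s_j\theta_j\pmod P$ for some signs $s_j$. The two sides differ by at most $(G+1)H<P$, so they are equal.

Finally, $P_0^2\mid x^2$ gives $P_0\mid x$, and so $\sum s_jc_j\equiv0\pmod{P_0}$. Since $P_0>\sum c_j$, this sum is zero. ∎
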